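\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\supp}{\textsf{supp}}
\newcommand{\ZT}{\mathbb{Z}_T}
\newcommand{\FO}{\mathcal{F}_\Omega}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Pole Placement Lets a Controllable Plant Correct the Maximum Number of Moving Sensor Attacks with a Dimension-Free Modal Noise Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system whose sensors are attacked at changing locations acts as an error-correcting code. Chang, Hu and Tomlin proposed to improve this code by state feedback. They showed that the state is then uniquely determined under $\lceil p/2-1\rceil$ attacks per step on $p$ sensors. Uniqueness guarantees neither an efficient decoder nor tolerance to noise, and we obtain both. Take any controllable plant of order $n$ with secure state feedback and no identically zero sensor, and fix $\epsilon,\eta>0$. A randomized pole placement gives a stable closed loop and a window of length $O(n^{1+\epsilon})$ on which a fraction $1/2-\eta$ of the readings, at arbitrary positions, can be corrected in polynomial time. Given a bound on the noise, the error is at most a constant times this bound, in a norm that weights each mode by its visibility in the sensors. The constant depends only on $\epsilon$ and $\eta$. For fixed $p$ this covers $\lceil p/2-1\rceil$ attacks per step. The error is then, in every norm, within a constant factor of the best worst-case error against an attacker who cannot move, on the same closed loop and window. The closed loop is lightly damped and the constants are very large, so the result is an asymptotic one.
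\end{abstract}

\begin{IEEEkeywords}
Secure estimation, Error correction, Pole placement, Noise gain
\end{IEEEkeywords}

\section{Introduction}

Power grids, vehicles and other cyber-physical systems report their state over networks that an attacker may be able to write to. Secure estimation asks for the true state when some of the readings have been replaced by arbitrary values.

The problem is well understood when the attacked sensors form a fixed set. Fawzi, Tabuada and Diggavi \cite{Fawzi} showed that at most $\lceil p/2-1\rceil$ of $p$ sensors can be corrected, and that state feedback can attain this number. Decoding is NP-hard in general, but takes polynomial time when all eigenvalues have geometric multiplicity one \cite{Mao}.

Chang, Hu and Tomlin \cite{CHT} allowed the attacked set to move. Stacking $T$ measurements gives the error correction problem of Cand\`es and Tao \cite{CT}, with the observability matrix as the coding matrix. Its entries cannot be drawn independently, so they proposed to shape it by pole placement. They proved that $\lceil p/2-1\rceil T$ errors, placed anywhere in a long enough window, then leave the state uniquely determined. This does not imply that their $l_1$ decoder finds the state. Even for Gaussian coding matrices, $l_1$ decoding fails beyond an error fraction of about $0.239$ \cite{DMT}. Uniqueness also says nothing about how much the noise is amplified.

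Later work on moving attacks mostly analyzes a given system. Conditions for the success of convex decoders are given in \cite{Liu,Kircher}, and an observer with bounded error in \cite{Li}. These conditions and bounds depend on the system, and are not controlled as its order grows. Outlier fractions approaching $1/2$ can be handled efficiently in Kalman filtering \cite{CKMY} and polynomial regression \cite{KKP}, provided that the outliers occur at random positions.

In this paper we ask whether feedback can provide, at the same time, the maximum number of corrected errors at adversarial positions, a fast decoder, a short window, and a noise gain that does not grow with the order. We show that it can.

\subsection{Contributions}
We assume a controllable plant, secure state feedback, no zero row in the output matrix, and a known bound on the noise.
\begin{enumerate}
\item We give a randomized pole placement and a polynomial-time decoder that correct a fraction $1/2-\eta$ of the readings in a window $T=O(n^{1+\epsilon})$. The noise gain, in the modal norm of Definition~\ref{def:norm}, depends only on $\epsilon$ and $\eta$ (Theorem~\ref{thm:main}).
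\item For fixed $p$, and on this closed loop and window, moving attacks increase the optimal worst-case error by only a constant factor over fixed attacks, in every norm (Proposition~\ref{prop:fixed}).
\item The main step is a real cyclic code of dimension $n$ and length $O(n^{1+\epsilon})$ that corrects any fixed fraction of errors below $1/2$, with constant noise gain, in nearly linear time (Theorem~\ref{thm:code}). It stays well conditioned after any fixed fraction below $1$ of its coordinates is erased. To our knowledge, even this last property was known only for lengths of order $n^2$.
\end{enumerate}
The constants are doubly exponential in a power of $1/(\epsilon\eta)$, and the poles lie within $O(1/T)$ of the unit circle. Section~\ref{sec:disc} discusses these restrictions.

\subsection{Organization of the Paper}
Section~\ref{sec:overview} reviews the setting and the closest earlier results. Section~\ref{sec:main} states the main theorem and reduces the closed loop to a scalar code. Section~\ref{sec:design} constructs the poles and the decoder, proves the theorems, and adds a Kalman filter. One probabilistic estimate is left to the Appendix.

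\subsection{Notation}
\begin{itemize}
\item $\supp(x)$ is the set of nonzero positions of $x$, and $\ind_S$ is the indicator of a set $S$.
\item For a function on a finite set, $\norm f$ is its root mean square. For a stacked signal $Y=[y^{(0)};\dots;y^{(T-1)}]$ we put $\norm Y^2=\frac1T\sum_t\norm{y^{(t)}}_2^2$.
\item We identify $\{0,\dots,T-1\}$ with $\ZT$. We write $\chi_\omega(t)=\exp(2\pi\mathrm i\omega t/T)$, and $f[\omega]=\frac1T\sum_tf(t)\overline{\chi_\omega(t)}$ for the Fourier coefficients, so that $\norm f^2=\sum_\omega|f[\omega]|^2$.
\item For $\Omega=-\Omega\subset\ZT$, $\FO$ is the space of real functions with $f[\omega]=0$ outside $\Omega$.
\item $\Delta_hf(t)=f(t+h)-f(t)$, and $\Delta=\Delta_1$.
\end{itemize}

\section{Overview}\label{sec:overview}

\subsection{Secure Estimation for Moving Attacked Nodes \cite{CHT}}
Consider the system
\begin{equation}\label{eq:sys}
x^{(t+1)}=A_ox^{(t)}+Bu^{(t)},\qquad y^{(t)}=Cx^{(t)}+e^{(t)}+\nu^{(t)},
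\end{equation}
with state $x^{(t)}\in\mathbb R^n$, readings $y^{(t)}\in\mathbb R^p$, attack $e^{(t)}$ and noise $\nu^{(t)}$. As in \cite{Fawzi,CHT}, a local loop applies $u^{(t)}=Gx^{(t)}$ and cannot be attacked, while a remote monitor sees only the readings. With $A=A_o+BG$, stacking $T$ steps gives
\begin{equation}\label{eq:stack}
Y=\Phi x^{(0)}+E+V,\qquad \Phi=[C;\,CA;\,\dots;\,CA^{T-1}],
\end{equation}
where $E$ and $V$ are the stacked attack and noise.

\begin{prop}[{\cite[Theorem 1]{CHT}}]\label{prop:CHT}
Let $A$ have $n$ distinct positive eigenvalues with eigenvectors $v_j$, let $C$ have full rank, and let $(A,C)$ be observable. For all sufficiently large $T$ the following are equivalent:
(i) $|\supp(Cv_j)|>2q$ for all $j$;
(ii) $|\supp(\Phi z)|>2qT$ for all $z\ne0$.
\end{prop}

When $V=0$, condition (ii) says that $x^{(0)}$ is determined by $Y$ whenever $|\supp(E)|\le qT$. This budget includes $q$ moving attacks per step. It also includes bursts that corrupt every sensor for a long time.

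\subsection{Error Correction with Noise}
Suppose a decoder corrects $s$ errors and recovers the codeword to within $K$ times the noise. Then every codeword must keep a fraction $1/K$ of its norm after any $2s$ entries are deleted. Near the maximum number of errors, almost all entries are deleted. This property is called numerical erasure robustness \cite{FM}, and it is much stronger than having a large support.

For example, take $\Omega=\{-m,\dots,m\}$. Then $\FO$ is a real Reed--Solomon code, and a nonzero codeword has at most $2m$ zeros. But it contains $\cos^{2m}(\pi t/T)$, which is exponentially small in $m$ except near the ends of the window. Against any fixed fraction of errors the noise gain is exponential in $m$, however large $T$ is.

Two earlier results come closest to ours. Bourgain \cite{Bourgain} showed that functions with $T^{1-\epsilon}$ random frequencies cannot concentrate on a sufficiently small fraction of the time; see also \cite{Talagrand,GMPT}. This protects against a small fraction of errors, which depends on $\epsilon$. Nazarov \cite{Nazarov}, sharpening a theorem of Zygmund, bounded a function on the circle by its restriction to any set of given positive measure. He requires every nonzero difference of frequencies to occur boundedly often, which allows only $O(\sqrt T)$ frequencies below $T$, and his inequality comes with no decoder.

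We also use several known techniques. Correcting a word through short local codes on an expander goes back to \cite{Tanner,SS}, and such codes over the reals appear in \cite{GLR}. Fitting polynomials along lines is the usual local correction of Reed--Muller and lifted codes \cite{GKS}. Our random directions follow \cite{AR}, our trimming step is a form of hard thresholding \cite{BJK}, and our vote among sensors adapts generalized minimum distance decoding \cite{Forney}. The new ingredient is a choice of poles that gives a time-invariant system enough such lines, at the cost of only a factor $n^\epsilon$ in the window.

\section{Secure Estimation with Moving Attacks and Noise}\label{sec:main}

\subsection{Problem Formulation and Main Result}
The accuracy for a mode must depend on how well the sensors see it. An attacker who holds $q$ sensors can cancel the evidence of the best $2q$. We therefore measure errors as follows.

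\begin{Def}\label{def:norm}
For $c\in\mathbb C^p$, let $\gamma_k(c)$ be the $k$-th largest modulus of an entry of $c$. If $A$ has distinct eigenvalues with eigenvectors $v_j$, and $z=\sum_ja_jv_j$, put
\[
\norm z_{(k)}^2=\sum_j\gamma_k(Cv_j)^2\,|a_j|^2 .
\]
\end{Def}

This does not depend on the scaling of the eigenvectors. For $k=2q+1$ it is a norm exactly when condition (i) of Proposition~\ref{prop:CHT} holds.

\begin{thm}\label{thm:main}
For $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$ there is a constant $K=K(\epsilon,\eta)$ with the following property. Let $(A_o,B)$ be controllable, and let no row of $C$ be zero. Then there are a gain $G$, a window $T\le Kn^{1+\epsilon}$ and a decoder such that:
\begin{enumerate}
\item[(i)] $A=A_o+BG$ has $n$ distinct eigenvalues of a common modulus $r\in[2^{-1/T},1)$, and no $Cv_j$ has a zero entry.
\item[(ii)] Let $1\le k\le p$ and $\sigma>0$, and suppose that in \eqref{eq:stack}
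\[
|\supp(E)|\le(\tfrac12-\eta)\,kT,\qquad\norm V\le\sigma .
\]
Given $Y$, $k$ and $\sigma$, the decoder returns $\hat x\in\mathbb R^n$ with
\begin{equation}\label{eq:main}
\norm{\hat x-x^{(0)}}_{(k)}\le K\sigma .
\end{equation}
\item[(iii)] With the modal data precomputed, the decoder uses at most
\[
K\big(pT\log T\,\log(2+\norm Y/\sigma)+np^2\log(2p)+n^2\big)
\]
arithmetic operations.
\end{enumerate}
The angles of the poles are drawn at random, without reference to the plant. The draw succeeds with probability at least $1-2/T$.
\end{thm}

After a successful draw, \eqref{eq:main} holds for all admissible attacks and noise, including those chosen with full knowledge of the design.

The case $k=p$ corrects a fraction $1/2-\eta$ of all readings. With $\eta=1/(2p)$ and $k=2q+1$, the decoder corrects $qT$ errors for every $q\le\lceil p/2-1\rceil$. No larger $q$ is correctable, even for fixed attacks \cite{Fawzi}. When $V=0$ every $\sigma>0$ is admissible, so the error decreases geometrically with the work spent.

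\subsection{Reformulation into a Scalar Error Correction Problem}
The first step is standard pole placement; compare \cite{Fawzi}.

\begin{lem}\label{lem:poles}
Let $(A_o,B)$ be controllable, let no row of $C$ be zero, and let $\Omega=-\Omega\subset\ZT$ have $n$ elements. There are $r\in[2^{-1/T},1)$ and a real $G$ such that $A_o+BG$ has the eigenvalues $\lambda_\omega=r\chi_\omega(1)$, $\omega\in\Omega$, and no $Cv_\omega$ has a zero entry.
\end{lem}
\begin{proof}
By Heymann's lemma \cite{Heymann}, there are $G_1$ and $b$ in the range of $B$ such that $(A_1,b)$ is controllable, where $A_1=A_o+BG_1$. Put $v(s)=(sI-A_1)^{-1}b$. The vectors $A_1^jb$ span $\mathbb R^n$, so each entry of $Cv(s)$ is a nonzero rational function. For all but finitely many $r$, no $\lambda_\omega$ is an eigenvalue of $A_1$ or a zero of one of these entries. Fix such an $r$, and choose a real $\varphi$ so that $A_1+b\varphi^\top$ has the eigenvalues $\lambda_\omega$. An eigenvector satisfies $(\lambda_\omega I-A_1)v=b\varphi^\top v$, so we may take $v_\omega=v(\lambda_\omega)$.
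\end{proof}

Note that $v_{-\omega}=\overline{v_\omega}$. Write $x^{(0)}=\sum_\omega a_\omega v_\omega$, and multiply the readings at time $t$ by $r^{-t}\in[1,2]$. The record of sensor $i$ becomes
\begin{equation}\label{eq:scalar}
y_i=f_i+e_i+\nu_i,\qquad f_i=\sum_{\omega\in\Omega}(Cv_\omega)_i\,a_\omega\chi_\omega\in\FO .
\end{equation}
The support of the attack is unchanged, and the noise is at most doubled. Thus every sensor transmits a word of the same code $\FO$. The next theorem, proved in Section~\ref{sec:one}, provides the code.

\begin{thm}\label{thm:code}
For an integer $L\ge6$ and $\epsilon\in(0,1]$ there is $K_0=K_0(L,\epsilon)\ge1$ with the following property. For every $n$ there are a prime $T$ with $L\le T\le K_0n^{1+\epsilon}$, a set $\Omega=-\Omega\subset\ZT$ of size $n$, and a map $\mathcal R:\mathbb R^T\to\FO$ such that
\begin{equation}\label{eq:contract}
\norm{\mathcal R(f+e+\nu)-f}\le\tfrac12\norm f+K_0\norm\nu
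\end{equation}
for all $f\in\FO$, all $\nu$, and all $e$ with $|\supp(e)|\le(\frac12-\frac1L)T$. The map costs at most $K_0T\log T$ arithmetic operations. The random construction of Section~\ref{sec:poles} succeeds with probability at least $1-2/T$.
\end{thm}

\begin{cor}\label{cor:code}
In the setting of Theorem~\ref{thm:code}, put $K_1=2K_0$.
\begin{enumerate}
\item[(a)] Let $y=f+e+\nu$ be as in \eqref{eq:contract}. The iterates $\tilde f^{0}=0$, $\tilde f^{N+1}=\tilde f^{N}+\mathcal R(y-\tilde f^{N})$ satisfy $\norm{\tilde f^N-f}\le2^{-N}\norm f+K_1\norm\nu$.
\item[(b)] If $f\in\FO$ and $|S|\ge3T/L$, then $\norm f\le K_1\norm{f\ind_S}$.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), apply \eqref{eq:contract} to $f-\tilde f^N$ and use induction.

For (b), split the complement of $S$ into sets $S_1,S_2$ of size at most $(\frac12-\frac1L)T$. This is possible since $T\ge L$. Let $y=f\ind_{S_1}$. Viewing $y$ as an attack on the zero codeword, \eqref{eq:contract} gives $\mathcal R(y)=0$. Viewing it as $f-f\ind_{S_2}-f\ind_S$ gives $\norm f\le\frac12\norm f+K_0\norm{f\ind_S}$.
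\end{proof}

\subsection{Comparison with Fixed Attacked Nodes}
The weights in Definition~\ref{def:norm} are the only place where the plant enters \eqref{eq:main}. They are already forced by an attacker who does not move.

\begin{prop}\label{prop:fixed}
Use the design of Theorem~\ref{thm:main} with $\eta=1/(2p)$ and $k=2q+1\le p$. Let $|\cdot|$ be any norm on $\mathbb R^n$. Let $\mathcal E_{\rm fix}$ be the infimum, over all decoders, of the worst-case error in this norm on the same closed loop and window, when $\norm V\le\sigma$ and the attack is confined to an unknown fixed set of $q$ sensors. Then, for $\norm V\le\sigma$ and any $qT$ attacked readings,
\[
|\hat x-x^{(0)}|\le\binom p{2q}\sqrt{p-2q}\;K\,\mathcal E_{\rm fix}.
\]
\end{prop}
\begin{proof}
Assign to each $\omega$ the set $I$ of positions of the $2q$ largest entries of $Cv_\omega$, breaking ties alike for $\pm\omega$. Grouping the modes accordingly gives $\hat x-x^{(0)}=\sum_Iz_I$, where each $z_I$ is real and $\norm{z_I}_{(k)}\le K\sigma$.

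Fix $I$ and put $z=z_I/(K\sqrt{p-2q})$. By Parseval's identity and $r<1$, the part of $\Phi z$ on the sensors outside $I$ has norm at most $\sigma$. Split $I$ into sets $I_1,I_2$ of size $q$. Let $Y$ equal $\Phi z$ on $I_1$, $-\Phi z$ on $I_2$, and zero elsewhere. These data arise from the state $z$ with $I_2$ attacked, and from $-z$ with $I_1$ attacked, in both cases with admissible noise. Hence $|z|\le\mathcal E_{\rm fix}$. Now sum over $I$.
\end{proof}

\subsection{Discussion on the Window, the Damping and the Constants}\label{sec:disc}
A window of at least $n/(p-2q)$ steps is needed for uniqueness alone. For the maximal $q$, our window is therefore within a factor $O(n^\epsilon)$ of the shortest possible. The classical bounds on the size of $\Lambda(p)$ sets (see \cite{Hare}) indicate that Corollary~\ref{cor:code}(b) needs some such factor. We do not use this.

The authors of \cite{CHT} observed a trade-off between control and estimation. Under a total attack budget it is unavoidable. Let $Av=\lambda v$ with $|\lambda|\le1$, in any closed loop, and put $m=2\lfloor qT/p\rfloor$. With $qT$ errors on each, the records of the states $\pm\operatorname{Re}(av)$ can be made to agree during the first $m$ steps. These states are then indistinguishable whenever $|a|\,\norm{Cv}_2\,|\lambda|^m\le\sigma$. So for fixed $p$ and $q\ge1$, a mode that is comparably visible in all sensors has bounded gain only if $1-|\lambda|=O(1/T)$.

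Our proof gives $K\le\exp\exp\big(O(\epsilon^{-3}\eta^{-2}\log(2/\eta))\big)$, which is far too large for practical use. We also do not know how to verify efficiently that a given draw of the poles has succeeded.

\section{Feedback and Decoder Design}\label{sec:design}

The idea is to make the output vary slowly in many different orderings of time. If $\chi_\omega(h)$ is close to $1$ for all $\omega\in\Omega$, then a codeword is nearly a polynomial along $t,t+h,t+2h,\dots$ modulo $T$. It can be repaired on any such progression where a little over half of the samples are clean. With enough steps $h$, almost every progression contains almost the average fraction of errors, wherever the attacker puts them.

Each step $h$ reduces the set of admissible frequencies by a factor $Q$, and $Q$ does not depend on the length $W$ of the progressions. On the other hand, only $O(\log T/\log W)$ steps are needed. For a large constant $W$, the total loss is thus a small power of $T$.

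\subsection{Choice of the Poles}\label{sec:poles}
Given $L$ and $\epsilon$, put
\[
\alpha=\frac\epsilon4,\qquad\delta=10^{-14}\alpha^2,\qquad\zeta=\frac\delta{L^2},\qquad\beta=\frac1{2(6L)^3},\qquad Q=\Big\lceil\frac{2\pi}\beta\Big\rceil .
\]
Let $d$ be the least positive even integer for which $W=Ld$ satisfies
\begin{equation}\label{eq:W}
W^\zeta\ge2Q^{2/\alpha},\qquad2^d\ge16\sqrt W .
\end{equation}
Let $T_0\ge\max\{W,1/\delta\}$ be large enough for the Appendix. All these numbers are independent of $n$. Let $T$ be the least prime that is at least $\max\{T_0,(2Qn)^{1+\epsilon}\}$. By Bertrand's postulate, $T=O(n^{1+\epsilon})$. Finally let $D=\lceil\alpha\ln T/\ln Q\rceil$, so that $T^\alpha\le Q^D\le QT^\alpha$.

\medskip\noindent{\bf Design:}
\begin{enumerate}
\item Draw $h_1,\dots,h_D$ independently and uniformly from $\ZT$.
\item Form the Bohr set $\mathcal B=\{\omega:|\chi_\omega(h_l)-1|\le\beta\text{ for all }l\}$.
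\item Draw a uniformly random subset $\Omega_+$ of size $\lfloor n/2\rfloor$ from $\mathcal B_+=\mathcal B\cap\{1,\dots,(T-1)/2\}$.
\item Put $\Omega=\Omega_+\cup(-\Omega_+)$, and add $0$ if $n$ is odd.
\end{enumerate}

To see that step 3 is possible, cut the unit circle into $Q$ equal arcs and classify each $\omega$ by the arcs containing $\chi_\omega(h_1),\dots,\chi_\omega(h_D)$. Some class has at least $T/Q^D$ members, and their differences lie in $\mathcal B$. Since $(1+\epsilon)(1-2\alpha)\ge1$, we get $|\mathcal B|\ge T^{1-\alpha}/Q\ge2nT^\alpha$. The set $\mathcal B$ is symmetric, so $|\mathcal B_+|\ge nT^\alpha/2$. Consequently, for any $h_1,\dots,h_D$ and every fixed set $J$,
\begin{equation}\label{eq:thin}
\mathbb P(J\subset\Omega_+)\le T^{-\alpha|J|}.
\end{equation}

For $t\in\ZT$ and $1\le l\le D$, the \emph{line} $(t,l)$ is the list of points $t+uh_l\in\ZT$, $u=0,\dots,W-1$. There are $TD$ lines.

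\begin{lem}\label{lem:design}
With probability at least $1-2/T$, the following hold for all $f\in\FO$ and all $S\subset\ZT$.
\begin{enumerate}
\item[(P1)] $\norm{\Delta_{h_l}^df}\le\beta^d\norm f$ for every $l$.
\item[(P2)] If $|S|\le(\frac12-\frac1L)T$, at most $\delta TD$ lines have more than $(W-d)/2$ points in $S$.
\item[(P3)] If $|S|\le2\delta T$, then $\norm{f\ind_S}\le\frac1{12}\norm f$.
\end{enumerate}
\end{lem}
\begin{proof}
The operator $\Delta_h$ multiplies $f[\omega]$ by $\chi_\omega(h)-1$, and $\Omega\subset\mathcal B$. This gives (P1). The Appendix deduces from \eqref{eq:thin} that (P3) fails with probability at most $1/T$.

For (P2), fix $\omega\ne0$ and put
\[
\mu_{\omega l}=\Big|\frac1W\sum_{u=0}^{W-1}\chi_\omega(uh_l)\Big|^2\in[0,1].
\]
Since $T\ge W$ is prime, expanding the square gives $\mathbb E\mu_{\omega l}=1/W$. By convexity, $\mathbb E\,W^{\mu_{\omega l}}\le1+(W-1)/W\le2$. Markov's inequality and \eqref{eq:W} give
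\[
\mathbb P\Big(\sum_l\mu_{\omega l}\ge\zeta D\Big)\le(2W^{-\zeta})^D\le Q^{-2D/\alpha}\le T^{-2}.
\]
So with probability at least $1-1/T$ we have $\frac1D\sum_l\mu_{\omega l}\le\zeta$ for every $\omega\ne0$. Assume this.

Let $F(t,l)$ be the fraction of the points of line $(t,l)$ that lie in $S$. Over a uniformly random line, $F$ has mean $|S|/T$. By Parseval's identity its variance is
\[
\sum_{\omega\ne0}|\ind_S[\omega]|^2\,\frac1D\sum_l\mu_{\omega l}\le\frac\zeta4 .
\]
A line with more than $(W-d)/2$ points in $S$ has $F>\frac12-\frac1{2L}$, which exceeds the mean by more than $1/(2L)$. By Chebyshev's inequality, the fraction of such lines is at most $L^2\zeta=\delta$.
\end{proof}

\subsection{Decoding One Sensor}\label{sec:one}
Given numbers $y(0),\dots,y(W-1)$, consider the $\binom Wd$ polynomials of degree less than $d$ that interpolate $d$ of them. Score a polynomial $P$ by the $\frac{W+d}2$-th smallest of the residuals $|y(u)-P(u)|$. The \emph{local fit} is one with the least score. It takes a constant number of operations to find.

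\begin{lem}\label{lem:local}
Put $\Gamma=(6L)^d$. Suppose that $y=g+\nu$ on $\{0,\dots,W-1\}$, except at no more than $(W-d)/2$ positions. Then the local fit $\hat P$ satisfies
\[
|\hat P(0)-g(0)|\le2\Gamma^2\max|\nu|+2\Gamma^3\max|\Delta^dg| .
\]
\end{lem}
\begin{proof}
Suppose a polynomial of degree less than $d$ is bounded by $1$ at $d$ distinct integers in $[0,W)$. By Lagrange's formula, it is bounded on all of $[0,W)$ by
\begin{equation}\label{eq:lagr}
\sum_{j=1}^d\frac{W^{d-1}}{(j-1)!\,(d-j)!}=\frac{(2W)^{d-1}}{(d-1)!}\le\frac{(2W)^d}{d!}\le\Gamma .
\end{equation}

Let $P^*$ interpolate $g$ at $0,\dots,d-1$. The differences of $g-P^*$ of order less than $d$ vanish at $0$, and its $d$-th difference is $\Delta^dg$. Summing $d$ times gives
\[
|g(u)-P^*(u)|\le\binom ud\max|\Delta^dg|\le\Gamma\max|\Delta^dg| .
\]
Call a position clean if $y=g+\nu$ there. At least $(W+d)/2$ positions are clean, and at each of them $|y-P^*|\le b:=\max|\nu|+\Gamma\max|\Delta^dg|$.

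By \eqref{eq:lagr}, the interpolant of $y$ at $d$ clean positions is within $\Gamma b$ of $P^*$ on $[0,W)$. Its score, and hence the score of $\hat P$, is at most $(\Gamma+1)b$. Among the $(W+d)/2$ positions where $\hat P$ has its smallest residuals, at least $d$ are clean. At those positions $|\hat P-P^*|\le(\Gamma+2)b$. Using \eqref{eq:lagr} again, $|\hat P(0)-P^*(0)|\le\Gamma(\Gamma+2)b\le2\Gamma^2b$. Finally, $P^*(0)=g(0)$.
\end{proof}

\noindent{\bf Decoder 1} (the map $\mathcal R$, with input $y\in\mathbb R^T$):
\begin{enumerate}
\item For each line $(t,l)$, find the local fit $\hat P$ to $u\mapsto y(t+uh_l)$, and put $Z(t,l)=\hat P(0)$.
\item Replace by zero the $\lfloor\delta TD\rfloor$ values $Z(t,l)$ of largest modulus.
\item Average over $l$, and project the result orthogonally onto $\FO$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Assume (P1)--(P3). There are $O(T\log T)$ lines, step 2 is a selection problem, and the projection takes two fast Fourier transforms. This gives the operation count.

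Let $y=f+e+\nu$. Regard $f$ also as the function $(t,l)\mapsto f(t)$ on the set of lines, which has the same norm. Let $\mathcal X$ be the set of lines with more than $(W-d)/2$ attacked points, and let $\mathcal S$ be the set of lines zeroed in step 2. By (P2), $|\mathcal X|\le|\mathcal S|\le\delta TD$.

Let $\theta$ equal $Z-f$ outside $\mathcal X$ and zero on $\mathcal X$. Apply Lemma~\ref{lem:local} to each line outside $\mathcal X$, bound each squared maximum by the sum of squares along the line, and average over all lines. Using (P1), $\Gamma^3\beta^d=2^{-d}$ and \eqref{eq:W},
\begin{equation}\label{eq:theta}
\norm\theta\le2\sqrt W\big(\Gamma^2\norm\nu+\Gamma^3\beta^d\norm f\big)\le2\sqrt W\,\Gamma^2\norm\nu+\tfrac18\norm f .
\end{equation}

A set of at most $\delta TD$ lines carries no more of the energy of $f$ than the $\lceil\delta T\rceil\le2\delta T$ largest samples of $f$ do. By (P3), both $\norm{f\ind_{\mathcal S}}$ and $\norm{f\ind_{\mathcal X}}$ are at most $\frac1{12}\norm f$. Moreover $|\mathcal X\setminus\mathcal S|\le|\mathcal S\setminus\mathcal X|$, and $\mathcal S$ holds the largest values of $|Z|$. Therefore
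\[
\norm{Z\ind_{\mathcal X\setminus\mathcal S}}\le\norm{Z\ind_{\mathcal S\setminus\mathcal X}}\le\tfrac1{12}\norm f+\norm\theta .
\]

The function $Z\ind_{\mathcal S^c}-f$ equals $-f$ on $\mathcal S$, $Z-f$ on $\mathcal X\setminus\mathcal S$, and $\theta$ elsewhere. Its norm is thus at most $\frac14\norm f+2\norm\theta$. Step 3 is linear, fixes $f$, and does not increase norms. By \eqref{eq:theta},
\[
\norm{\mathcal R(y)-f}\le\tfrac12\norm f+4\sqrt W\,\Gamma^2\norm\nu .\qedhere
\]
\end{proof}

\subsection{Combining the Sensors}
Take $L=\lceil6/\eta\rceil$ in Theorem~\ref{thm:code}, and choose $G$ by Lemma~\ref{lem:poles}. A majority vote among the sensors would not suffice, because the attacker can corrupt half the samples of almost every sensor. We weight each sensor by how well its own estimate fits its record. Put
\[
\bar\sigma=2\sigma,\qquad N=\lceil\log_2(2+\norm Y/\sigma)\rceil,\qquad\tau=\frac{6K_1\bar\sigma}{\sqrt{\eta k}} .
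\]

\noindent{\bf Decoder 2:}
\begin{enumerate}
\item For each sensor $i$, run $N$ iterations of Corollary~\ref{cor:code}(a) on the record $y_i$ in \eqref{eq:scalar}. Call the result $\tilde f_i$.
\item Let $\tilde\rho_i$ be the fraction of times at which $|y_i-\tilde f_i|>\tau$, and let $\kappa_i=\min\{1,2\tilde\rho_i\}$. For a set $I$ of sensors put
\[
\cost(I)=\sum_{i\in I}\kappa_i+\sum_{i\notin I}(2-\kappa_i).
\]
\item For each $\omega\in\Omega$, write $b_i=\tilde f_i[\omega]$ and $c_i=(Cv_\omega)_i$. The \emph{radius} of $a\in\mathbb C$ is the least $R\ge0$ such that $\{i:|b_i-c_ia|\le R\}$ has cost less than $k$. Let $\hat a_\omega$ be one of $b_1/c_1,\dots,b_p/c_p$ with the least radius.
\item Return $\hat x=\operatorname{Re}\sum_\omega\hat a_\omega v_\omega$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:poles}. Each radius is found by sorting $p$ numbers, so (iii) follows from Theorem~\ref{thm:code}. We prove (ii).

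Let $\rho_i=|\supp(e_i)|/T$. Then $\sum_i\rho_i\le(\frac12-\eta)k$ and $\sum_i\norm{\nu_i}^2\le\bar\sigma^2$. Call sensor $i$ \emph{light} if $\rho_i\le\frac12-\frac1L$, and \emph{heavy} otherwise. Since $1/L\le\eta$, at most $k$ sensors are heavy. Let $\mathcal G$ consist of the light sensors together with the heavy sensors that satisfy $\rho_i+\tilde\rho_i\le1-3/L$.

\emph{Step 1: the sensors in $\mathcal G$ are decoded accurately.}
For a light sensor, Corollary~\ref{cor:code}(b), applied to its unattacked times, gives $\norm{f_i}\le K_1(\norm{y_i}+\norm{\nu_i})$. Also $2^{-N}(2\norm Y+\bar\sigma)\le\bar\sigma$. Corollary~\ref{cor:code}(a) therefore gives
\begin{equation}\label{eq:light}
\Big(\sum_{i\text{ light}}\norm{\tilde f_i-f_i}^2\Big)^{1/2}\le2K_1\bar\sigma .
\end{equation}
A heavy sensor in $\mathcal G$ has at least $3T/L$ unattacked times at which $|y_i-\tilde f_i|\le\tau$. By Corollary~\ref{cor:code}(b), $\norm{\tilde f_i-f_i}\le K_1(\tau+\norm{\nu_i})$. Altogether,
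\begin{equation}\label{eq:good}
\Big(\sum_{i\in\mathcal G}\norm{\tilde f_i-f_i}^2\Big)^{1/2}\le2K_1\bar\sigma+K_1(\sqrt k\,\tau+\bar\sigma)\le\frac{9K_1^2\bar\sigma}{\sqrt\eta}.
\end{equation}

\emph{Step 2: $\cost(\mathcal G)<k$.}
At unattacked times $y_i-\tilde f_i=f_i-\tilde f_i+\nu_i$. By Markov's inequality and \eqref{eq:light},
\[
\sum_{i\text{ light}}(\tilde\rho_i-\rho_i)\le\frac{(3K_1\bar\sigma)^2}{\tau^2}=\frac{\eta k}4 .
\]
A light sensor contributes at most $2\tilde\rho_i$ to the cost. A heavy sensor in $\mathcal G$ contributes at most $1\le2\rho_i+2/L$. A sensor outside $\mathcal G$ contributes $\max\{1,2-2\tilde\rho_i\}\le2\rho_i+6/L$. Hence
\[
\cost(\mathcal G)\le2\sum_i\rho_i+\frac{\eta k}2+\frac{6k}L\le\Big(1-\frac\eta2\Big)k .
\]
In particular $\mathcal G$ is nonempty, since $\cost(\emptyset)\ge p\ge k$.

\emph{Step 3: each mode is recovered.}
Fix $\omega$ and put
\[
R_\omega=\max_{i\in\mathcal G}|b_i-c_ia_\omega|=\max_{i\in\mathcal G}\big|(\tilde f_i-f_i)[\omega]\big| .
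\]
Let $j\in\mathcal G$ maximize $|c_j|$, and put $a'=b_j/c_j$. For all $i\in\mathcal G$ we have $|c_i||a'-a_\omega|\le R_\omega$, and so $|b_i-c_ia'|\le2R_\omega$. Enlarging a set does not increase its cost. By Step 2, the radius of $a'$ is at most $2R_\omega$, and so is that of $\hat a_\omega$.

Thus $I=\{i:|b_i-c_i\hat a_\omega|\le2R_\omega\}$ has cost less than $k$. Every sensor outside $I\cap\mathcal G$ contributes at least $2$ to $\cost(I)+\cost(\mathcal G)<2k$, so there are fewer than $k$ such sensors. Some $i\in I\cap\mathcal G$ therefore has $|c_i|\ge\gamma_k(Cv_\omega)$. This gives
\[
\gamma_k(Cv_\omega)\,|\hat a_\omega-a_\omega|\le3R_\omega .
\]

By Parseval's identity, $\sum_\omega R_\omega^2\le\sum_{i\in\mathcal G}\norm{\tilde f_i-f_i}^2$. The norm $\norm\cdot_{(k)}$ is invariant under complex conjugation, so taking the real part does not increase the error. By \eqref{eq:good},
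\[
\norm{\hat x-x^{(0)}}_{(k)}\le\frac{54K_1^2}{\sqrt\eta}\,\sigma .\qedhere
\]
\end{proof}

\subsection{Combination with a Kalman Filter}
In \cite{CHT} the decoder is combined with a Kalman filter on heuristic grounds. The bound \eqref{eq:main} permits a combination with a guarantee, similar in spirit to the two-stage filter of \cite{CKMY}.

Add process noise to \eqref{eq:sys}, and number the most recent $T$ steps $0,\dots,T-1$. Let $\xi^{(t)}=x^{(t)}-A^tx^{(0)}$ be the process noise accumulated within this window. Then \eqref{eq:stack} holds with $V$ formed from $\nu^{(t)}+C\xi^{(t)}$.

\begin{cor}
Suppose that the hypotheses of Theorem~\ref{thm:main}(ii) hold for this $V$, and that $\norm{\xi^{(T-1)}}_{(k)}\le\sigma_w$. Let $x_{\rm KF}$ be the current Kalman estimate. Let $x^*$ be its projection, in the norm $\norm\cdot_{(k)}$, onto the ball of radius $K\sigma+\sigma_w$ about $A^{T-1}\hat x$. Then
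\[
\norm{x^*-x^{(T-1)}}_{(k)}\le\min\big\{2(K\sigma+\sigma_w),\ \norm{x_{\rm KF}-x^{(T-1)}}_{(k)}\big\}.
\]
\end{cor}
\begin{proof}
Since $\norm{Az}_{(k)}=r\norm z_{(k)}$, the ball contains $x^{(T-1)}$. This gives the first bound. The norm is Euclidean, so projecting onto the ball does not increase the distance to any of its points. This gives the second.
\end{proof}

\section{Conclusion}
For a controllable plant with secure state feedback and nonzero sensors, pole placement can make the observability matrix a code that corrects any fixed fraction of errors below one half. The window is nearly linear in the order, the decoder is fast, and the modal noise gain is independent of the plant. For a fixed number of sensors, this extends to noisy measurements the conclusion of \cite{CHT} that feedback makes moving attacks as correctable as fixed ones. Two questions remain open: whether the constants can be brought to a practical size, and whether the poles can be chosen deterministically.

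\section*{Appendix}
\subsection*{Proof of Property (P3)}
This property is a form of the theorems of Bourgain \cite{Bourgain} and Talagrand \cite{Talagrand}. We give a direct proof in order to have an explicit $\delta$ and failure probability. It describes the large Fourier coefficients of a function by a short list of greedy steps, as in the covering bounds that Zhang \cite{Zhang} derives from online learning.

\begin{lem}\label{lem:greedy}
Let $\Omega_+$ satisfy \eqref{eq:thin}, and let $T$ be sufficiently large in terms of $\alpha$. With probability at least $1-1/T$, every $g:\ZT\to\mathbb C$ with $\norm g\le1$ satisfies
\[
\sum_{\omega\in\Omega_+}|g[\omega]|^2\le\frac{5760}\alpha\norm g_{L_{4/3}}^2+10^{-3}.
\]
Here the $L_a$ norms refer to the uniform probability measure on $\ZT$.
\end{lem}
\begin{proof}
Use the real inner product $\langle\xi,\phi\rangle=\operatorname{Re}\frac1T\sum_t\xi(t)\overline{\phi(t)}$, and put $\psi(\xi)=\frac12\norm\xi_{L_4}^2$. The function $H(a)=\norm{\xi+a\phi}_{L_4}^4$ satisfies $H''\le12H^{1/2}\norm\phi_{L_4}^2$ by the Cauchy--Schwarz inequality. Hence $(\frac12H^{1/2})''\le3\norm\phi_{L_4}^2$, and
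\begin{equation}\label{eq:smooth}
\psi(\xi+\phi)\le\psi(\xi)+\langle\nabla\psi(\xi),\phi\rangle+\tfrac32\norm\phi_{L_4}^2 .
\end{equation}
The potential $\Theta(\xi)=\langle g,\xi\rangle-\psi(\xi)$ vanishes at $0$. By H\"older's inequality it never exceeds $\frac12\norm g_{L_{4/3}}^2$.

\emph{The greedy description.}
Start from $\xi=0$ and run stages $s=0,\dots,s_*$, where $s_*=\lceil\log_2T\rceil$. Write $w=\nabla\psi(\xi)$. In stage $s$, as long as some $\omega$ has $|(g-w)[\omega]|>2^{-s}$, choose $u\in\{\pm1,\pm\mathrm i\}$ with $\langle g-w,u\chi_\omega\rangle\ge2^{-s}/2$, and add $2^{-s}u\chi_\omega/6$ to $\xi$.

By \eqref{eq:smooth}, such a step raises $\Theta$ by at least $4^{-s}(\frac1{12}-\frac1{24})=4^{-s}/24$. So every stage ends. If $M_s$ is the total number of steps up to the end of stage $s$, then
\begin{equation}\label{eq:steps}
\sum_s4^{-s}M_s\le\tfrac43\cdot24\cdot\tfrac12\norm g_{L_{4/3}}^2=16\norm g_{L_{4/3}}^2 .
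\end{equation}

At the end of stage $s$ put $J_s=\{\omega:|w[\omega]|\ge2\cdot2^{-s}\}$. This set contains every $\omega$ with $|g[\omega]|\ge3\cdot2^{-s}$. All its members have $|g[\omega]|\ge2^{-s}$, so $|J_s|\le4^s$. It is empty if $M_s=0$.

\emph{The union bound.}
The set $J_s$ is determined by $s$ and the list of steps, without further reference to $g$. There are at most $4(s_*+1)T\le T^2$ possible steps. Hence at most $T^{2M+1}$ sets $J$ arise from lists of length $M\ge1$.

For such a set let $b=\lceil10M/\alpha+3T^{-\alpha/2}|J|\rceil$. By \eqref{eq:thin},
\[
\mathbb P(|J\cap\Omega_+|\ge b)\le\Big(\frac{3|J|T^{-\alpha}}b\Big)^b\le T^{-\alpha b/2}\le T^{-5M}.
\]
Since $\sum_{M\ge1}T^{1-3M}\le1/T$, with probability at least $1-1/T$ we have, for all $g$ and $s$,
\[
|J_s\cap\Omega_+|\le10M_s/\alpha+3T^{-\alpha/2}4^s .
\]

\emph{Summing the stages.}
Coefficients smaller than $3\cdot2^{-s_*}$ contribute at most $9/T$ to the sum. Every other coefficient satisfies $3\cdot2^{-s}\le|g[\omega]|<6\cdot2^{-s}$ for some $0\le s\le s_*$, and then $\omega\in J_s$. By \eqref{eq:steps},
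\[
\sum_{\omega\in\Omega_+}|g[\omega]|^2\le\frac9T+36\sum_s4^{-s}|J_s\cap\Omega_+|\le\frac{5760}\alpha\norm g_{L_{4/3}}^2+\frac9T+108(s_*+1)T^{-\alpha/2}.
\]
The last two terms total at most $10^{-3}$ for large $T$.
\end{proof}

To deduce (P3), let $f\in\FO$ and $|S|\le2\delta T$, with $f\ind_S\ne0$. Put $g=f\ind_S/\norm{f\ind_S}$. H\"older's inequality gives $\norm g_{L_{4/3}}^2\le\sqrt{2\delta}$ and $|g[0]|^2\le2\delta$. Since $g$ is real and $\delta=10^{-14}\alpha^2$, Lemma~\ref{lem:greedy} gives
\[
\sum_{\omega\in\Omega}|g[\omega]|^2\le2\delta+2\Big(\frac{5760\sqrt{2\delta}}\alpha+10^{-3}\Big)<\frac1{144}.
\]
Therefore $\norm{f\ind_S}=\langle f,g\rangle\le\frac1{12}\norm f$. \hfill$\square$

\end{document}
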